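\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cR{{\mathcal R}}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\bx{{\mathbf x}}
\def\one{{\mathbf 1}}
\def\ff{\varphi}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{Theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{A short proof of the Lebesgue-type inequalities for greedy recovery
from random samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Makurin, Malykhin, Ryutin and Temlyakov proved Lebesgue-type inequalities for
the Weak Orthogonal Matching Pursuit (WOMP) that is run on random samples of a
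function, with a uniformly bounded Riesz dictionary. Their proof rests on a
Zhang-type theorem for the WOMP and on a two-sided universal discretization
theorem. We give a short proof that uses neither of them and quotes nothing
beyond Hoeffding's inequality. The main new point is that the iterations of the
WOMP can be counted by integrating one elementary inequality. This count does not
involve the upper Riesz inequality, except for single elements. One-sided
discretization is therefore enough, and we obtain it by comparing distribution
functions. All constants in the error bounds are explicit, and the constant in the
discrete Lebesgue-type inequality equals one.
\end{abstract}

\section{Introduction}
\label{In}

This paper is devoted to the recovery of a nearly sparse function from its values
at random points. Our goal is a simple and complete proof of the main theorem of
\cite{MMRT}. We first describe the setting and formulate the theorem. Then we
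recall what the known proof relies on and explain which of its parts can be
dropped.

{\bf Setting. Sparse approximation.} For a system $\cD=\{g_j\}_{j=1}^N$ in a real
or complex normed space $X$, let $\Sigma_v(\cD)$ be the set of linear combinations
of at most $v$ of its elements, and let
$$
\sigma_v(f,\cD)_X:=\inf_{h\in\Sigma_v(\cD)}\|f-h\|_X .
$$
A Lebesgue-type inequality bounds the error of an algorithm by this quantity.

{\bf Setting. The dictionary.} Let $\mu$ be a probability measure on
$\Omega\subset\mathbb R^d$ and let $\Phi_N=\{\ff_j\}_{j=1}^N$, $N\ge2$, be
measurable functions with
\be\label{bd}
|\ff_j(\bx)|\le1,\qquad \bx\in\Omega,\quad 1\le j\le N.
\ee
For $1\le s\le N$ and $0<R_1\le R_2<\infty$ we write $\Phi_N\in\cR(s,R_1,R_2)$ if
\be\label{Riesz}
R_1\|a\|_2\le\Big\|\sum_{j=1}^N a_j\ff_j\Big\|_{L_2(\Omega,\mu)}\le R_2\|a\|_2
\ee
for all vectors $a$ with at most $s$ nonzero coordinates. We put $K:=R_1^{-2}$.
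By (\ref{bd}), $K\ge1$.

{\bf Setting. The samples.} With points $\Omega_m=\{\xi^1,\dots,\xi^m\}$, counted
with multiplicity, we associate the measures
$$
\mu_m:=\frac1m\sum_{\nu=1}^m\delta_{\xi^\nu},\qquad \mu_\xi:=\frac{\mu+\mu_m}2
$$
and the restriction $\Phi_N(\Omega_m)$ of $\Phi_N$ to $\Omega_m$. Logarithms are
natural. The WOMP and its residuals $f_n$ are defined in Section \ref{Al}.

\begin{Theorem}\label{T1}
There is an absolute constant $C_0$ with the following property. Let
$\Phi_N\in\cR(s,R_1,R_2)$ satisfy (\ref{bd}), let $t\in(0,1]$, and put
\be\label{c}
c=c(t,R_2/R_1):=\Big\lfloor\Big(\frac{56R_2}{tR_1}\Big)^2\Big\rfloor+1 .
\ee
Let $\xi^1,\dots,\xi^m$ be independent points with distribution $\mu$, where
\be\label{m}
m\ge C_0Ks\log N\cdot(\log(2Ks))^2 .
\ee
Then the following holds with probability at least $1-2\exp(-m/(1120Ks))$. For all
natural $v$ with $(1+c)v\le s$ and all $f_0\in\cC(\Omega)$, every realization of the
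WOMP with weakness parameter $t$, run in $L_2(\Omega_m,\mu_m)$ with the system
$\Phi_N(\Omega_m)$, satisfies
\begin{align}
\|f_{cv}\|_{L_2(\Omega_m,\mu_m)}&\le
 \sigma_v(f_0,\Phi_N(\Omega_m))_{L_2(\Omega_m,\mu_m)},\label{L1}\\
\|f_{cv}\|_{L_2(\Omega,\mu)}&\le 40\,\sigma_v(f_0,\Phi_N)_\infty,\label{L2}\\
\|f_{cv}\|_{L_2(\Omega,\mu)}&\le 40\,\sigma_v(f_0,\Phi_N)_{L_2(\Omega,\mu_\xi)}.
 \label{L3}
\end{align}
Here the index $\infty$ stands for the norm $\sup_{\bx\in\Omega}|f(\bx)|$.
\end{Theorem}

Theorem \ref{T1} contains Theorem 1.1 of \cite{MMRT}. There the three inequalities
have unspecified absolute constants, and the condition on $m$ has the additional
factor $\log(2Ks)+\log\log N$, which is at least $\log2+\log\log2>0.3$.

The proof in \cite{MMRT} is a reduction to two substantial results. The first is
the Lebesgue-type inequality of Livshitz and Temlyakov \cite{LT}, which develops
Zhang's theorem \cite{Z}. Its proof sorts the elements that are not yet selected
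into dyadic groups, chooses a group by a stopping rule, and proceeds by induction.
Cohen, Dahmen and DeVore \cite{CDD} gave a simpler proof for a small restricted
isometry constant; it is still an induction with several cases. The second result
is the two-sided universal discretization theorem of Dai and Temlyakov \cite{DT},
which is based on entropy estimates and chaining.

We replace the first result by Theorem \ref{TG}. Its proof consists of two
standard one-step estimates and one integration, with no grouping and no
induction. Of the upper bound in (\ref{Riesz}) it needs only the bound for single
elements. This allows us to replace the second result by the one-sided Theorem
\ref{TR}. We prove that theorem by Maurey's empirical method, as Haviv and Regev
\cite{HR} do, but we treat each level of $|f|$ on its own and build no chain of
approximants. Section \ref{Disc} gives a more detailed account of the ideas that
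we borrow.

\section{Definition of the algorithm}
\label{Al}

Let $\cD=\{g_j\}_{j=1}^N$ be nonzero elements of a real or complex Hilbert space
$\cH$, and let $t\in(0,1]$. We write $\|f\|_\cD:=\max_j|\<f,g_j\>|$.

{\bf Weak Orthogonal Matching Pursuit (WOMP).} Start with $f_0\in\cH$ and
$G_0:=0$. For $n=0,1,\dots$ do the following.

(1) Select any $\psi_{n+1}\in\cD$ with $|\<f_n,\psi_{n+1}\>|\ge t\|f_n\|_\cD$.

(2) Let $G_{n+1}$ be the orthogonal projection of $f_0$ onto the span of
$\psi_1,\dots,\psi_{n+1}$.

(3) Put $f_{n+1}:=f_0-G_{n+1}$.

If $\|g_j\|\le B$ for all $j$, then step (1) gives
\be\label{sel}
\frac{|\<f_n,\psi_{n+1}\>|}{\|\psi_{n+1}\|}\ge\frac tB\,\|f_n\|_\cD .
\ee
This is the only property of the selection that we use. It also holds if step (1)
is carried out with the system $\{g_j/\|g_j\|\}$. Thus our results are valid
whether or not the system is normalized before the algorithm is run.

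In Theorem \ref{T1} the approximant $G_n$ is computed on $\Omega_m$ as a linear
combination of the selected $\ff_j$. The same combination defines $G_n$, and hence
$f_n$, on all of $\Omega$. Under condition (\ref{D1}) below, its coefficients are
unique for $n\le s$.

\section{Performance of the WOMP under a lower Riesz inequality}
\label{O}

We begin with a Lebesgue-type inequality in an arbitrary Hilbert space.

\begin{Theorem}\label{TG}
Let $R>0$. Suppose that $\|g_j\|\le B$ for all $j$ and that
\be\label{low}
\Big\|\sum_{j=1}^N b_jg_j\Big\|\ge R\|b\|_2
\ee
for all vectors $b$ with at most $s$ nonzero coordinates. Let natural numbers $v$
and $L$ satisfy
$$
L>\frac{4B^2}{t^2R^2}\,v,\qquad v+L\le s .
$$
Then for every $f_0\in\cH$ the WOMP with weakness parameter $t$ gives
$$
\|f_L\|\le\sigma_v(f_0,\cD)_\cH .
$$
\end{Theorem}

\begin{proof}
Fix $h=\sum_{j\in S}a_jg_j$ with $|S|\le v$ and all $a_j\ne0$. Denote
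$$
e_n:=\|f_n\|^2-\|f_0-h\|^2,\qquad d_n:=\|f_n\|_\cD .
$$
We have to show that $e_L\le0$. Suppose that $e_L>0$.

The norm of $f_{n+1}$ does not exceed the distance from $f_n$ to the span of
$\psi_{n+1}$. Hence, by (\ref{sel}),
\be\label{G1}
e_n-e_{n+1}\ge (t/B)^2d_n^2 .
\ee
Let $n\le L$ and let $S_n$ consist of those $j\in S$ for which $g_j$ is not among
$\psi_1,\dots,\psi_n$. The difference $h-G_n$ is a combination of at most
$v+n\le s$ elements: the $g_j$, $j\in S_n$, with coefficients $a_j$, and the selected
elements, which are orthogonal to $f_n$. Expanding the squared norm of
$f_0-h=f_n-(h-G_n)$ and using (\ref{low}), we get
\be\label{G2}
e_n=2\re\<f_n,h-G_n\>-\|h-G_n\|^2
\le\sum_{j\in S_n}\big(2d_n|a_j|-R^2|a_j|^2\big)\le F(d_n),
\ee
where
$$
F(\lambda):=\sum_{j\in S}\max\big\{2\lambda|a_j|-R^2|a_j|^2,\,0\big\}.
$$
The function $F$ is nondecreasing and $F(0)=0$. Since $e_n\ge e_L>0$, it follows
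that $d_n>0$.

We claim that for every $\lambda>0$
\be\label{G3}
\frac{t^2}{B^2}\sum_{0\le n<L:\ d_n\le\lambda}d_n^2\le F(\lambda).
\ee
Indeed, if the sum is not empty, let $k$ be its first index. By (\ref{G1}) the left
side is at most $e_k-e_L\le e_k$, and by (\ref{G2}) we have
$e_k\le F(d_k)\le F(\lambda)$.

Now integrate (\ref{G3}) over $(0,\infty)$ with the weight $2\lambda^{-3}$. We have
$$
\int_{d_n}^\infty d_n^2\,\frac{2\,d\lambda}{\lambda^3}=1,\qquad
\int_{R^2a/2}^\infty(2\lambda a-R^2a^2)\,\frac{2\,d\lambda}{\lambda^3}
=\frac8{R^2}-\frac4{R^2}=\frac4{R^2}\quad(a>0).
$$
So each iteration contributes $t^2/B^2$ on the left, and each coefficient, whatever
its size, contributes $4/R^2$ on the right. Thus $Lt^2/B^2\le4v/R^2$, contrary to the
assumption on $L$.
\end{proof}

\subsection{Recovery from a given set of points}

From now on $\|\cdot\|_\nu$ stands for the norm of $L_2(\Omega,\nu)$. In particular,
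$\|\cdot\|_{\mu_m}$ is the norm of $L_2(\Omega_m,\mu_m)$. We need two properties of
the points $\xi^1,\dots,\xi^m$:
\begin{align}
\|f\|_\mu&\le14\|f\|_{\mu_m}\quad\text{for all } f\in\Sigma_s(\Phi_N),\label{D1}\\
\|\ff_j\|_{\mu_m}&\le2R_2\quad\text{for } j=1,\dots,N.\label{D2}
\end{align}

\begin{Theorem}\label{TC}
Let $\Phi_N\in\cR(s,R_1,R_2)$, let the points satisfy (\ref{D1}) and (\ref{D2}), and
let $c$ be given by (\ref{c}). Then (\ref{L1})--(\ref{L3}) hold for all
$f_0\in\cC(\Omega)$ and all natural $v$ with $(1+c)v\le s$.
\end{Theorem}

\begin{proof}
By (\ref{Riesz}), (\ref{D1}) and (\ref{D2}), the system $\Phi_N(\Omega_m)$ satisfies
the assumptions of Theorem \ref{TG} with $R=R_1/14$, $B=2R_2$ and $L=cv$. This gives
(\ref{L1}).

Take any $h\in\Sigma_v(\Phi_N)$. Then $h-G_{cv}\in\Sigma_s(\Phi_N)$, so by (\ref{D1})
and (\ref{L1})
$$
\|h-G_{cv}\|_\mu\le14\big(\|f_0-h\|_{\mu_m}+\|f_{cv}\|_{\mu_m}\big)
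\le28\|f_0-h\|_{\mu_m}.
$$
The triangle and Cauchy--Schwarz inequalities now give
$$
\|f_{cv}\|_\mu\le\|f_0-h\|_\mu+28\|f_0-h\|_{\mu_m}
\le\sqrt{2(1+28^2)}\,\|f_0-h\|_{\mu_\xi}\le40\|f_0-h\|_{\mu_\xi}.
$$
This proves (\ref{L3}). Since $\mu_\xi$ is a probability measure, (\ref{L2}) follows.
\end{proof}

\subsection{Random points. Proof of Theorem \ref{T1}}

We use Hoeffding's inequality \cite{H}: the arithmetic mean of $k$ independent
random variables with values in $[-1,1]$ differs from its expectation by more than
$u>0$ with probability at most $2\exp(-ku^2/2)$.

\begin{Theorem}\label{TR}
Under the assumptions of Theorem \ref{T1}, properties (\ref{D1}) and (\ref{D2}) hold
together with probability at least $1-2\exp(-m/(1120Ks))$.
\end{Theorem}

\begin{proof}
Let $J$ be the least integer with $4^J\ge280Ks$ and let $\eta:=4^{-J}$. Then
$\eta>1/(1120Ks)$, and for a large enough absolute constant $C_0$ condition (\ref{m})
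implies
\be\label{m2}
m\eta\ge1728J^2\log(4N).
\ee
We show that each of the two properties fails with probability at most
$e^{-m\eta}$.

We start with (\ref{D2}). Since $e^y\le1+2y$ on $[0,1]$, we have
$\bE\exp(m\|\ff_j\|_{\mu_m}^2)\le\exp(2mR_2^2)$. Also $R_2^2\ge1/K\ge\eta$. By
Markov's inequality, (\ref{D2}) fails with probability at most
$Ne^{-2m\eta}\le e^{-m\eta}$.

We turn to (\ref{D1}). Let $\cG:=\{\pm\ff_j,\pm i\ff_j\}_{j=1}^N$, and for
$l=1,\dots,J$ put
$$
\lambda_l:=2^{-l},\qquad k_l:=12J4^l,\qquad
\tau_l:=\eta+\frac{2k_l\log(4N)}m .
$$

{\bf Step 1. Finitely many sets.} Let $\cA_l$ be the family of all sets
$\{|g|>2\lambda_l\}\subset\Omega$, where $g$ is an arithmetic mean of $k_l$ elements
of $\cG$, repetitions allowed. Then $|\cA_l|\le(4N)^{k_l}$. For a fixed measurable
set $A$,
$$
\bE e^{-m\mu_m(A)}=\big(1-(1-e^{-1})\mu(A)\big)^m\le e^{-m\mu(A)/2},
$$
and so $\bP\{\mu(A)>2\mu_m(A)+2\tau_l\}\le e^{-m\tau_l}$ by Markov's inequality.
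Therefore, outside an event of probability at most
$e^{-m\eta}\sum_l(4N)^{-k_l}\le e^{-m\eta}$, we have
\be\label{sets}
\mu(A)\le2\mu_m(A)+2\tau_l,\qquad A\in\cA_l,\quad l=1,\dots,J.
\ee
We fix points that satisfy (\ref{sets}) and derive (\ref{D1}) for them.

{\bf Step 2. One level.} Let $f=\sum_ja_j\ff_j$ have at most $s$ nonzero
coefficients. By homogeneity we may assume that $\sum_j(|\re a_j|+|\im a_j|)=1$.
Then $f$ is a convex combination of elements of $\cG$, so $|f|\le1$. Moreover,
$2s\|a\|_2^2\ge1$, and hence
\be\label{big}
\|f\|_\mu^2\ge\frac1{2Ks}\ge140\eta .
\ee
Fix $l$. Draw $k_l$ elements of $\cG$ independently, with the weights of the convex
combination as probabilities. Let $g$ be their mean and let
$A_g:=\{|g|>2\lambda_l\}\in\cA_l$. We write $\bP_g$ and $\bE_g$ for the probability
and the expectation over this finite random choice. For every $\bx\in\Omega$ we have
$\bE_g\,g(\bx)=f(\bx)$. Hoeffding's inequality for the real and imaginary parts, with
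$u=\lambda_l/\sqrt2$, gives
$$
\bP_g\{|g(\bx)-f(\bx)|>\lambda_l\}\le4e^{-k_l\lambda_l^2/4}=4e^{-3J}\le\eta .
$$
Consequently, for every $\bx\in\Omega$,
$$
\one\{|f(\bx)|>3\lambda_l\}-\eta\le\bP_g\{\bx\in A_g\}
\le\one\{|f(\bx)|>\lambda_l\}+\eta .
$$
Integrate the left inequality with respect to $\mu$ and the right one with respect to
$\mu_m$. Since $\bE_g\mu(A_g)\le2\bE_g\mu_m(A_g)+2\tau_l$ by (\ref{sets}), we obtain
\be\label{dist}
\mu\{|f|>3\lambda_l\}\le2\mu_m\{|f|>\lambda_l\}+2\tau_l+3\eta .
\ee

{\bf Step 3. Summation.} For $0\le y\le1$,
\be\label{dy}
y^2\le9\eta+36\sum_{l=1}^J\lambda_l^2\,\one\{y>3\lambda_l\},\qquad
\sum_{l=1}^J\lambda_l^2\,\one\{y>\lambda_l\}\le\frac43y^2 .
\ee
For the first inequality, note that either $y\le3\lambda_J=3\sqrt\eta$, or the least
$l$ with $y>3\lambda_l$ satisfies $y\le6\lambda_l$. The second follows by summing a
geometric progression. Next, by (\ref{m2}),
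$$
36\sum_{l=1}^J\lambda_l^2(2\tau_l+3\eta)
\le60\eta+\frac{1728J^2\log(4N)}m\le61\eta .
$$
Multiply (\ref{dist}) by $36\lambda_l^2$, sum over $l$, and use (\ref{dy}) with
$y=|f(\bx)|$. This gives
$$
\|f\|_\mu^2\le96\|f\|_{\mu_m}^2+70\eta .
$$
By (\ref{big}) the last term is at most $\|f\|_\mu^2/2$. Hence
$\|f\|_\mu^2\le192\|f\|_{\mu_m}^2$, which implies (\ref{D1}).
\end{proof}

Theorems \ref{TC} and \ref{TR} together prove Theorem \ref{T1}.

\section{Discussion}
\label{Disc}

{\bf The greedy part.} Inequality (\ref{G1}) and the expansion in (\ref{G2}) are
standard; see \cite{SSZ}, \cite{Z} and \cite[Lemma 2.2]{CDD}. The usual next step is
the bound $e_n\le|S_n|d_n^2/R^2$, which amounts to replacing every term in (\ref{G2})
by its maximum over $|a_j|$. By itself this bound gives only geometric decay of
$e_n$. The inductions in \cite{Z}, \cite{LT} and \cite{CDD} serve to control the
size of $S_n$ as well. We keep the coefficients in the function $F$ instead, and
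they disappear in the integration. The idea of comparing the gain of an iteration
with the square of an individual coefficient occurs in \cite[Section 2]{LT}, for
exactly sparse signals and a very small restricted isometry constant.

To our knowledge, the count based on (\ref{G3}) and Theorem \ref{TG} itself are new.
For a dictionary with unconditionality constant $U$, the number of iterations in
\cite{LT} contains the factor $U^2\ln(U+1)$. In terms of a restricted condition
number $\kappa$, which corresponds to our $B^2/R^2$, Somani, Gupta, Jain and
Netrapalli \cite{SGJN} analysed the case $t=1$ with $O(v\kappa\log\kappa)$
iterations, and gave lower bounds that match up to logarithmic factors. Axiotis and
Sviridenko \cite{AS} reached sparsity $O(v\kappa)$ with a different algorithm.
Theorem \ref{TG} gives this order for the WOMP itself.

{\bf The discretization part.} The passage from (\ref{L1}) to (\ref{L3}) in Theorem
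\ref{TC} is the one used in \cite{MMRT}. For the general role of one-sided
discretization in sampling recovery see \cite{LMT}.

Approximation by random means is due to Maurey (see \cite{P}). It was applied to
restricted isometries by Rudelson and Vershynin \cite{RV}. The use of means of
different lengths for different magnitudes of $|f|$ comes from Bourgain \cite{Bo} and
from Haviv and Regev \cite{HR}, and Section 3 of \cite{HR} is the closest predecessor
of Theorem \ref{TR}. There one selects an approximant at each scale, tracks its
exceptional sets, and assembles from all scales a decomposition of $|f|^2$ into
disjointly supported pieces. We only average the inequality (\ref{sets}), one level at
a time. This averaging is the device by which Schapire, Freund, Bartlett and Lee
\cite{SFBL} proved their margin bound for voting classifiers; see also \cite{Br}.

We claim no novelty for the order of $m$ in (\ref{m}). Although it is smaller than
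in \cite{MMRT}, discretization with this number of points also follows from
\cite[Theorem 1.1]{BDJR}, which is proved by generic chaining. For unitary matrices
with entries of equal modulus, Burstein, Iosevich and Krause \cite{BIK} recently
reduced the number of sampled rows to the order $s\log(2s)\log(2eN/s)$, by a longer
argument based on relative entropy. Theorem \ref{TR} gives neither that order nor
distortion close to one. Neither is needed for the theorem of \cite{MMRT}.

\end{document}
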